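\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf Taxi Assignment with Reassignment Need Not Have a Fleet-Size Threshold for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instantaneous assignment with reassignment (IA-RA) recomputes, at every time step, a minimum-distance matching between empty taxis and waiting requests. We ask whether a fleet that is stable under IA-RA stays stable when taxis are added. We consider directed maps, bounded i.i.d.\ arrivals of rate $\lambda$, requests that never expire, and tie-breaking that ignores destinations and occupied taxis. Stability means that the expected number of waiting requests stays bounded. We give two main results. 1) For every arrival law with $0<\lambda<1/6$ and every $S\subseteq\{2,\dots,M\}$, there are a map and a trip distribution for which a fleet of $m\le M$ taxis is stable exactly when $m\in S$. 2) IA-RA is stable if $m>\lambda(1+\text{mean trip length}+\Delta)$, where $\Delta$ is the diameter of the map. This is asymptotically tight on a family of instances with small $\lambda$, rare surges, and bounded mean distances. In both constructions, one taxi suffices for every non-idling policy that commits to its assignments. Hence the mean-distance condition of Garces et al.\ does not by itself bound the queue, and reassignment can raise the required fleet by an unbounded factor.
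\end{abstract}

\section{Introduction}
A central dispatcher can redirect an empty autonomous taxi at any moment. The simplest way to use this freedom is to match all empty taxis to the waiting requests afresh at each time step. This policy, instantaneous assignment with reassignment (IA-RA), is the base policy of the rollout planner of Garces, Bhattacharya, Bertsekas, and Gil \cite{garces}. Their approach calls for a stable base policy, so one needs to know which fleet sizes make IA-RA stable.

Fleet sizing is well understood when the policy may be chosen freely. Treleaven, Pavone, and Frazzoli \cite{treleaven} give a threshold in terms of the mean trip length and a Wasserstein distance, and Kang and Levin \cite{kang} give a maximally stable dispatch rule on networks. For IA-RA, \cite{garces} gives a necessary condition of Wasserstein type and the sufficient condition $m\ge\lambda D_{\max}$. Here $D_{\max}$ is the mean trip length plus the mean distance from a random taxi to a random pickup. The sufficient condition is derived for a criterion on total service distance, which is taken to imply a bounded queue under the standing assumption that enough taxis are available for the incoming requests. Later work extends this analysis to adversarial agents \cite{francos} and studies IA-RA with expiring requests \cite{deadline}. Such pairs of bounds suggest that IA-RA has a critical fleet size lying between them. We ask whether it has a critical fleet size at all.

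The answer is no, in the model of Sec.~\ref{sec:model}: a directed map, bounded i.i.d.\ arrivals, requests that never expire, and tie-breaking that ignores destinations and occupied taxis. For any arrival law with $0<\lambda<1/6$, Theorem~\ref{thm:pattern} realizes every pattern of stable and unstable fleet sizes on $\{2,\dots,M\}$. For example, with at most one request per step, the stable fleets of up to a thousand taxis can be exactly those of prime size. Theorem~\ref{thm:suff} shows that all sufficiently large fleets are stable, with a bound that involves the largest approach distance in place of the mean one. Theorem~\ref{thm:tight} shows that this bound is asymptotically tight, including its constant, on instances with small $\lambda$ and rare surges.

In both constructions every $m\ge1$ satisfies $m\ge\lambda D_{\max}$, and one taxi does suffice if assignments are never revised. The service distance of \cite{garces} charges one approach to each request, and our instances waste their capacity on approaches that are abandoned. They are worst-case instances that use one-way streets. We make no claim about typical cities.

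To our knowledge these questions have not been studied for IA-RA, but several of the ingredients are known elsewhere. Non-monotone stability regions occur in multiclass queueing networks \cite{dumas}, and the stability of a polling system can depend on more than mean values \cite{chernova}. Dispatching to distant riders can waste supply \cite{castillo}, although a greedy server on a circle is stable whenever its load is below one \cite{rolla}. Our constructions exploit the bunching instability that Newell and Potts identified for buses \cite{newell}. Coalescence has also been reported for greedy servers \cite{stacey}. The new step is to turn the period of the bunch, which depends on the number of taxis, into a test of the fleet size.

\section{Problem formulation}\label{sec:model}
We use the model of \cite{garces} on an infinite horizon. This section fixes the environment, the policies, and the notion of stability.

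\subsection{Environment and requests}
The map is a finite, strongly connected directed graph with shortest-path distance $d$ and diameter $\Delta$. Crossing an edge takes one step. The numbers of requests entering at successive steps are i.i.d.\ copies of a bounded variable $\eta$ with mean $\lambda>0$. Independently of these numbers, the requests have i.i.d.\ pairs $(\rho,\delta)$ of pickup and drop-off locations. An \emph{instance} is a map together with these laws. With $\delta'$ an independent copy of $\delta$, let
\[
D=E[d(\delta',\rho)]+E[d(\rho,\delta)].
\]
This is the $D_{\max}$ of \cite{garces} when the initial taxi locations are distributed as $\delta$. Our results hold for all initial locations.

\subsection{Policies}
There are $m$ taxis. A taxi is \emph{available} if it carries no passenger. A pickup takes one step, so a taxi that picks up at time $t$ is available at $\delta$ at time $t+1+d(\rho,\delta)$.

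At each step, after the new requests enter, IA-RA finds a maximum-cardinality matching of available taxis to outstanding requests with minimum total distance to the pickups. A matched taxi picks up if it is at its request, and otherwise moves one edge along a shortest path towards it. Unmatched taxis stay in place. Ties may be resolved by any rule that does not look at drop-off locations or at occupied taxis. All our statements hold for every such rule.

A \emph{committing policy} pairs as many uncommitted taxis with uncommitted requests as possible at each step, by any nonanticipating rule. A paired taxi serves its request along shortest paths and becomes uncommitted at the drop-off. Instantaneous assignment without reassignment is an example.

\subsection{Stability of a policy}
Let $N_t$ be the number of outstanding requests at time $t$, starting from an empty system. A policy is \emph{stable} if $\sup_tE[N_t]<\infty$, and \emph{unstable} otherwise. We do not assume that a taxi is available for every incoming request.

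\section{Theoretical Results}
We first give sufficient conditions for stability. We then construct the instances with prescribed stable fleet sizes, and finally the instances on which our condition for IA-RA is tight. All three arguments use a standard drift criterion, proved as Lemma~\ref{lem:drift} in the Appendix.

\subsection{Sufficient conditions for stability}
Let $R(x)\le\Delta$ be the largest distance from $x$ to a point in the support of $\rho$. Reassignment may postpone the next pickup of an individual taxi again and again, so we track the cost of the whole matching.

\begin{theorem}\label{thm:suff}
(a) IA-RA is stable if
\[
m>\lambda\bigl(1+E[d(\rho,\delta)]+E[R(\delta)]\bigr).
\]
(b) Every committing policy is stable if $m>\lambda(1+2D)$.
\end{theorem}

\begin{proof}
(a) Give each outstanding request the weight $1+d(\rho,\delta)+R(\delta)$. Give each occupied taxi its remaining trip time plus $R(\delta)$. Let $Z_t$ be the total weight plus the cost of the optimal matching.

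Suppose $N_t\ge2m$, so that all available taxis are matched at times $t$ and $t+1$. One feasible matching at time $t+1$ lets each empty taxi that moved keep its request, which is now one step closer. It gives each newly available taxi some other request, at cost at most $R(\delta)$. Thus each taxi lowers $Z_t$ by at least one, whether it approaches, picks up, or carries a passenger. The expected change of $Z_t$ is at most
\[
\lambda\bigl(1+E[d(\rho,\delta)]+E[R(\delta)]\bigr)-m<0.
\]
The increments of $Z_t$ are bounded, and $N_t\le Z_t\le C(N_t+m)$ for a constant $C$. Lemma~\ref{lem:drift}(a) gives stability.

(b) Let $a(x)=E[d(x,\rho)]$, $b(y)=E[d(\delta,y)]$, and $\bar d=E[d(\rho,\delta)]$. Averaging the triangle inequality over a random trip gives $d(x,y)\le a(x)+\bar d+b(y)$. Give an uncommitted request the weight $\bar d+b(\rho)+1+d(\rho,\delta)+a(\delta)$, whose mean is $1+2D$. Give an uncommitted taxi at $x$ the weight $a(x)$, and a committed taxi its time until drop-off plus $a(\delta)$. Pairing does not increase the total weight. When $N_t\ge2m$, every taxi is committed after the pairing and lowers the total by one. We conclude as in (a).
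\end{proof}

\subsection{IA-RA with two pickup locations}
Both constructions have two pickup locations: a center $c$, where almost all requests appear, and a remote point $v$. Let $Q_t$ and $Y_t$ count the outstanding requests at $c$ and at $v$. The system is \emph{saturated} when $Y_t\ge m$. Note that $Y_0\ge m(B+1)$ guarantees saturation up to time $B$. The \emph{gain} of a location, or of a taxi there, is
\[
g(x)=d(x,v)-d(x,c).
\]
It is nonzero everywhere on our maps.

\begin{lemma}\label{lem:gain}
If $Q_t\ge m$, every available taxi of positive gain is matched to $c$. If the system is saturated, the requests at $c$ go to the available taxis of positive gain in decreasing order of gain, until the requests or these taxis run out. All other available taxis are then matched to $v$.
\end{lemma}

\begin{proof}
In both cases all available taxis are matched. The cost is the sum of their distances to $v$, minus the total gain of those matched to $c$. If $Q_t\ge m$, any taxi can be switched to $c$. If $Y_t\ge m$, any set of at most $Q_t$ available taxis can be the set matched to $c$.
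\end{proof}

On both maps, ordinary passengers ride to a node $o$ that has positive gain and is joined to $c$ by a two-way street. A taxi at $o$ that is matched to $v$ is said to \emph{depart}. By Lemma~\ref{lem:gain}, $Q_t<m$ at every departure. A \emph{road} is a directed path with its own interior nodes. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of the size parameter of the map.

\subsection{Arbitrary patterns of stable fleet sizes}
Fix a law of $\eta$ with $0<\lambda<1/6$, an integer $M$, and a set $S\subseteq\{2,\dots,M\}$. We may assume $S\neq\emptyset$, by increasing $M$ by one and adding the new value to $S$. Throughout, $m\le M$.

The plan is as follows. Taxis that set out for $v$ are almost always recalled to $c$. They gather into one bunch, which empties the center periodically. On rare occasions a passenger takes one taxi on a long trip. That taxi can continue to $v$ only if its trip ends while the center is nearly empty. We choose the trip durations to resonate with the period of the other $m-1$ taxis exactly when $m\in S$.

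Put $\beta=3\lambda<1/2$. For $k\ge1$, let
\[
s_k=\frac{\beta}{k-\beta},\qquad
\mathcal E_k=\bigcup_{j\ge0}\bigl(j(1+s_k)+[0,s_k]\bigr).
\]
After scaling, $\mathcal E_k$ will be the set of durations that resonate with $k$ taxis.

\begin{lemma}\label{lem:res}
For each $k\le M$, the interior of $\mathcal E_k$ contains a closed interval $I_k$ of positive length that is disjoint from $\mathcal E_{k'}$ for all other $k'\le M$.
\end{lemma}

\begin{proof}
A number $h\ge0$ lies in $\mathcal E_{k'}$ if and only if
\begin{equation}\label{eq:member}
(h+1)(k'-\beta)\in k'\mathbb Z+[-\beta,0].
\end{equation}
Let $J$ be the largest integer with $\theta:=Js_k<1$. Since $s_k<1$, we have $J\ge1$. The number $h=J+\theta-1$ is the right endpoint of an interval of $\mathcal E_k$, and
\[
(h+1)(k'-\beta)=Jk'+(k'-k)\theta .
\]
If $k'>k$, then $0<(k'-k)\theta<k'-1$, so \eqref{eq:member} fails. If $k'<k$, then $(k'-k)\theta$ is congruent modulo $1$ to $(k-k')(1-\theta)$. This number is positive and at most $(k-1)s_k<\beta<1-\beta$, so \eqref{eq:member} fails again. The sets $\mathcal E_{k'}$ are closed, so a short interval just to the left of $h$ works.
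\end{proof}

Let $\ell$ be a large integer, and let $\mathcal H$ be the set of integers in $\bigcup_{m\in S}\ell I_{m-1}$. Implied constants in this subsection depend only on $M$, $S$, and the law of $\eta$. Thus $|\mathcal H|$ and all elements of $\mathcal H$ are $\Theta(\ell)$. The map consists of:
\begin{itemize}
\item the two-way street between $o$ and $c$;
\item an \emph{outbound road} $o\to u_1\to\dots\to u_{3\ell}=v$, and an edge $v\to o$;
\item a \emph{return road} of length $\ell$ from a node $r$ to $o$, and \emph{exits} $u_i\to r$ for $1\le i\le\ell$;
\item for each $H\in\mathcal H$, a road of length $H-2$ from $o$ to a node $z_H$, an edge $z_H\to o$, and a road of length $3\ell$ from $z_H$ to $v$.
\end{itemize}
The gain is largest at $c$ and nowhere else. We also have $g(o)=3\ell-1$, $g(z_H)=3\ell-2$, and $g(u_i)=2\ell-i-2>0$ for $i\le\ell$. A taxi matched to $c$ takes the exit at such a $u_i$, and takes the edge to $o$ at $z_H$. A taxi matched to $v$ takes neither. Every path reaches $o$ within $O(\ell)$ steps.

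Set
\[
T=\lceil\exp(\ell^{3/4})\rceil,\quad \gamma=T^{-2},\quad \varepsilon=\gamma/\ell^2,\quad B=T^4 .
\]
The pickup is $v$ with probability $\varepsilon$, and $c$ otherwise. Independently, the drop-off is $o$ with probability $1-\gamma$. Otherwise it is $z_H$ with $H$ uniform on $\mathcal H$, and the trip is called \emph{long}. A long trip started at time $t$ ends at time $t+H$. Since the dispatcher ignores drop-offs, we may draw each one at the moment of pickup.

A taxi is \emph{visiting} while it is at $o$ or $c$ and is not on a long trip. In a saturated system, an available taxi at $o$ either departs or moves to $c$. In the second case it picks up there, by Lemma~\ref{lem:gain}, and after an ordinary trip it is available at $o$ three steps after leaving it. So a visit of length $y$ contains $y/3+O(1)$ pickups. Successive visits of one taxi are $\Omega(\ell)$ steps apart.

Call a time window \emph{$(\lambda',w)$-regular} if each subinterval $I$ of length at most $\ell$ receives between $\lambda'|I|-w$ and $\lambda'|I|+w$ requests at $c$. For $w\ge2$, Hoeffding's inequality shows that a window of length $L$ fails to be $(\lambda,w)$-regular with probability at most
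\begin{equation}\label{eq:hoeff}
2L\ell\exp(-\Omega(w^2/\ell)).
\end{equation}

\begin{lemma}\label{lem:reg}
There is a constant $\zeta>0$ such that the following hold within any saturated $(\lambda',w)$-regular window with $\lambda/2\le\lambda'\le\lambda$ and $1\le w\le\zeta\ell$.

(a) An available taxi at $u_i$ with $i\le\ell/2$ takes an exit within $O(w)$ steps. In particular, a departing taxi starts its next visit $\ell+O(w)$ steps later.

(b) If a taxi departs at time $t$, and some taxi is visiting at each time in $[t+x,t+x+y]$, where $x\ge0$, then $y=O(x+w)$.

(c) If $0\le t'-t=O(\ell)$ and $V$ is the total visiting time of all taxis in $[t,t']$, then
\[
3(Q_{t'}-Q_t)=3\lambda'(t'-t)-V+O(w).
\]
\end{lemma}

\begin{proof}
(a) Suppose $Q<m$ throughout an interval of length at most $\ell$. The endpoints of visits cut it into $O(1)$ pieces. A piece of length $y$ with no visitor satisfies $\lambda'y-w=O(1)$ or $\lambda' y\le w$. A piece with a visitor satisfies $y/3\le\lambda'y+w+O(1)$. So the interval has length $O(w)$, and $Q\ge m$ occurs within $O(w)$ steps. For small $\zeta$ this happens before the taxi passes $u_\ell$, and Lemma~\ref{lem:gain} applies.

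(b) The interval contains at least $y/3-O(1+y/\ell)$ pickups. Since $Q_t<m$, it contains at most $m+\lambda'(x+y)+w(1+(x+y)/\ell)$. Now use $\lambda'<1/6$ and $w\le\zeta\ell$.

(c) Count arrivals and pickups.
\end{proof}

A \emph{busy period} is a maximal interval during which some taxi is visiting. If no long trip starts, its last time is a departure time, which we call a \emph{clearing time}. By Lemma~\ref{lem:reg}(b), all departures of a busy period occur within $O(w)$ of its end.

The \emph{phase} at time $t$ of a taxi at $x$ is $t+d(x,o)$ modulo $\ell$. It is constant along the return road. A clearing time is \emph{$(n,W)$-grouped} if two conditions hold. First, every taxi is at $o$, on the return road, or at some $u_i$ with $i\le W$. Second, $n$ arcs of length $W$ in $\mathbb R/\ell\mathbb Z$ cover all phases. A $(1,\ell^{0.9})$-grouped time is called \emph{bunched}.

\begin{lemma}\label{lem:bunch}
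Suppose that every drop-off drawn from time $0$ on is $o$. From any state with $Q_0\le2\ell^2$ and $Y_0\ge m(\ell^3+1)$, a bunched time occurs within $\ell^3$ steps with probability at least $\exp(-\ell^{0.71})$.
\end{lemma}

\begin{proof}
Put $w=\ell^{0.6}$ and $W_n=w(\log\ell)^{m-n+1}$. The first $\ell^{2.5}$ steps are $(\lambda,w)$-regular w.o.p. In that case every taxi visits within $O(\ell)$ steps. A departure follows within $O(\ell^2)$ further steps, since otherwise all taxis would keep visiting and exhaust the queue. By Lemma~\ref{lem:reg}(a), the next clearing time is $(m,W_m)$-grouped.

It now suffices to prove the following for $2\le n\le m$. From an $(n,W_n)$-grouped time $t$, an $(n-1,W_{n-1})$-grouped time occurs within $\ell\log^3\ell$ steps with probability at least $\exp(-O(\ell^{0.7}\log^3\ell))$. Call such a time a \emph{merger}. Write $W=W_n$, and divide the taxis into $n$ groups according to the arcs. Suppose that the window $[t,t+\ell\log^3\ell]$ is $(\lambda',w)$-regular and contains no merger. We show that this nearly determines $\lambda'$.

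\emph{Step 1: the groups are served in turn.} As $t$ is not a merger, the groups are nonempty and their arcs are at least $W_{n-1}/2$ apart. The group departing at $t$ may have members that are still due at $o$ within $W$ steps. By Lemma~\ref{lem:reg}(b) they have left by a clearing time $e_0=t+O(W)$, before any other group arrives. If there are none, let $e_0=t$. Let $[a_i,e_i]$, $i\ge1$, be the following busy periods. We claim that each consists of one visit by every member of one group, and that the groups come in cyclic order.

Assume this up to $e_{i-1}$. By Lemma~\ref{lem:reg}(a,b), the members of each group are then due at $o$ within $O(W)$ of one another, with a constant independent of $i$. As $e_{i-1}$ is not a merger, $a_i-e_{i-1}\ge W_{n-1}/2$. Hence $Q_{a_i}=\Omega(W\log\ell)$, and the whole next group arrives before anyone departs.

Suppose a second group took part in this busy period. The taxis that visited departed within $O(w)$ of $e_i$. The other members of their groups are due within $O(W)$ after $e_i$. So one arc of length $O(W)$ covers two groups, and $e_i$ is a merger, a contradiction. The group just served is now the last one due, which proves the claim.

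\emph{Step 2: the busy periods have nearly equal lengths.} Let $k_i=k_{i+n}$ be the size of the $i$th group, and put $\sigma_i=e_i-a_i$ and $\beta'=3\lambda'$. By Lemma~\ref{lem:reg}, $e_i-e_{i-1}=O(\ell)$ and
\begin{align}
k_i\sigma_i&=\beta'(e_i-e_{i-1})+O(W), && i\ge1,\label{eq:work}\\
e_{i+n}-e_i&=\ell+\sigma_{i+n}+O(W), && i\ge0.\label{eq:lap}
\end{align}
Subtract \eqref{eq:work} at $i$ from \eqref{eq:work} at $i+n$, and use \eqref{eq:lap} at $i$ and $i-1$. This gives
\[
\sigma_i=\Bigl(1-\frac{\beta'}{k_i}\Bigr)\sigma_{i+n}+\frac{\beta'}{k_i}\,\sigma_{i+n-1}+O(W).
\]
Up to $O(W)$, the vector $(\sigma_i,\dots,\sigma_{i+n-1})$ is therefore a stochastic matrix times $(\sigma_{i+1},\dots,\sigma_{i+n})$. These matrices have a common support, and their positive entries are bounded below. The support is strongly connected and has cycles of lengths $n$ and $n-1$, so it is primitive. A fixed number of consecutive matrices thus contracts the range (maximum minus minimum) of a vector by a fixed factor. The window holds $\Omega(\log^3\ell)$ busy periods, so $\sigma_1,\dots,\sigma_n$ agree up to $O(W)$.

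Summing \eqref{eq:work} over $i\le n$ and using \eqref{eq:lap} yields $m\sigma_1=\beta'(\ell+\sigma_1)+O(W)$. Then \eqref{eq:work} at $i=1$ gives
\begin{equation}\label{eq:pin}
a_1-t=\ell\,\frac{k_1-\beta'}{m-\beta'}+O(W).
\end{equation}

\emph{Step 3: two arrival rates.} The state at time $t$ determines $a_1$ and $k_1<m$. Let $h=\lceil\ell^{0.3}\rceil$, and consider $\lambda'=\lambda$ and $\lambda'=(1-1/h)\lambda$. The main terms of \eqref{eq:pin} for these rates differ by $\Theta(\ell^{0.7})$, which is much larger than $W$. So for at least one of the two rates, every regular window contains a merger.

For the first rate, the window is regular w.o.p. For the second, require that no request enter at every $h$th step. Since $P(\eta=0)\ge1-\lambda$, this has probability at least $\exp(-O(\ell^{0.7}\log^3\ell))$. Given this event, Hoeffding's inequality makes the window regular w.o.p.
\end{proof}

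We return to the true drop-off law. The next lemma shows that the center itself is never overloaded.

\begin{lemma}\label{lem:center}
There is $\theta=\Theta(1/\ell)$ such that, from any state,
\[
E[e^{\theta Q_t}]=O\bigl(e^{\theta(Q_0-t/24)}+1\bigr).
\]
In particular, $E[Q_t]\le(Q_0-t/24)^++O(\ell)$.
\end{lemma}

\begin{proof}
Let $L=C\ell$ for a large integer constant $C$. If $Q_0\ge m(L+1)$, then $Q\ge m$ for $L$ steps. Unless a long trip starts, which has probability $O(\gamma L)$, every taxi is visiting after $O(\ell)$ steps and keeps visiting. So the expected number of pickups at $c$ is at least $L/4$, while the expected number of arrivals is below $L/6$. Apply Lemma~\ref{lem:drift}(a) to $(Q_{kL})_k$ with $\kappa=L/12$ and $b,z=\Theta(\ell)$. The last claim follows from Jensen's inequality.
\end{proof}

Call a long trip an \emph{escape} if the taxi is matched to $v$ when it becomes available at $z_H$.

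\begin{lemma}\label{lem:escape}
Start from any state with $Y_0\ge m(B+T)$ and $Q_0\le B/\ell^3$. The expected number of escapes that start before time $B$ is $O(\gamma B/\ell^3)$ if $m\notin S$, and $\Omega(\gamma B/\ell)$ if $m\in S$.
\end{lemma}

\begin{proof}
Call $t$ \emph{synchronized} if there is a bunched time $t_0\in[0,t-\ell^2]$ such that $[t_0,t]$ is $(\lambda,\ell^{0.9})$-regular and no long trip starts in $[t_0,t)$. This is determined before the drop-offs at time $t$ are drawn.

\emph{Step 1: each $t\in[25B/\ell^3,B]$ is synchronized w.o.p.} By Lemma~\ref{lem:center}, $Q_{t-T}\le\ell^2$ w.o.p. Except with probability $m\gamma T$, the process on $[t-T,t]$ agrees with the one in which all new drop-offs are $o$, so we consider that process. By \eqref{eq:hoeff}, the window is regular w.o.p. Regularity keeps $Q\le2\ell^2$, because $Q$ starts to decline once it has been at least $m$ for $O(\ell)$ steps. Now apply Lemma~\ref{lem:bunch} on $\lfloor T/(2\ell^3)\rfloor$ successive intervals of length $\ell^3$. Since $\ell^{3/4}$ is much larger than $\ell^{0.71}$, one attempt succeeds w.o.p.

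\emph{Step 2: the motion of a bunch.} Write $\approx$ for equality up to $O(\ell^{0.9})$. Assume regular arrivals and no new long trips. Suppose that $k$ taxis depart at times $\approx t'$ while all others are on long trips. They return at times $\approx t'+\ell$ and find $\approx\lambda\ell$ requests, so all are back before one departs. By Lemma~\ref{lem:reg}(c), the first departs at a time $\approx t'+(1+s_k)\ell$. By Lemma~\ref{lem:reg}(b), the others follow within $O(\ell^{0.9})$ steps, so the width of the bunch does not accumulate.

By Lemma~\ref{lem:reg}(c) again, up to $O(\ell^{0.9})$ the queue rises linearly from $0$ to $\lambda\ell$ and then falls linearly to $0$. Hence $Q<m$ occurs only within $O(\ell^{0.9})$ of the departures. After a bunched time the fleet moves in this way with $k=m$.

Now let a long trip start at a synchronized time $t$, after $u$ steps of its busy period. Here $0\le u\le s_m\ell+O(\ell^{0.9})$. Consider the auxiliary system in which this taxi stays occupied forever. It is independent of the duration $H$, and it agrees with the true system until the taxi becomes available at time $t+H$. W.o.p., in the next $\max\mathcal H$ steps the arrivals are regular and no other long trip starts. Assume this.

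If $k=m-1\ge1$, the other taxis depart at times $\approx t+y$. By Lemma~\ref{lem:reg}(c), we may take $y$ to solve $mu+ky=\beta(\ell+u+y)$, that is,
\[
y=s_k(\ell-u/s_m).
\]
This also holds if departures had already begun at time $t$, since then $y\approx0$. The departures in the next $\max\mathcal H$ steps therefore occur at times
\begin{equation}\label{eq:clear}
\approx t+y+j(1+s_k)\ell,\qquad j=0,1,\dots
\end{equation}

\emph{Step 3: $m\notin S$.} If $m=1$, the center is unserved during the trip, so $Q_{t+H}\ge1=m$. If $m\ge2$, then by \eqref{eq:clear} the event $Q_{t+H}<m$ requires $H/\ell$ to be within $o(1)$ of $\mathcal E_{m-1}$. Lemma~\ref{lem:res} excludes this. So the taxi is matched to $c$. The expected number of escapes starting at a time $t\ge25B/\ell^3$ is thus $O(\gamma/\ell^3)$. At each earlier time it is at most $m\gamma$.

\emph{Step 4: $m\in S$.} Call a pickup at a synchronized time \emph{well timed} if $y/\ell+j(1+s_k)$ lies in the middle third of $I_k$ for some $j\ge0$. Since $I_k$ lies in the interior of $\mathcal E_k$, this holds for all $u$ in a subinterval of $(0,s_m\ell)$ of length $\Theta(\ell)$. By Steps 1 and 2, the expected number of well-timed pickups before time $B$ is $\Omega(B)$.

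Each such pickup starts a long trip with probability $\gamma$. By \eqref{eq:clear}, w.o.p.\ the auxiliary system then has a departure at a time $t+H^*$ with $H^*\in\mathcal H$. Take the first such $H^*$. By independence, $H=H^*$ with probability $1/|\mathcal H|=\Omega(1/\ell)$. By Lemma~\ref{lem:gain}, the departure means that the other available taxis of gain at least $g(o)$ outnumber the requests at $c$. Since $g(z_H)<g(o)$, the taxi at $z_H$ is matched to $v$ in the true system.
\end{proof}

We now compare the rate of escapes with the arrival rate at $v$.

\begin{theorem}\label{thm:pattern}
Let $\eta$ be bounded with mean $0<\lambda<1/6$, and let $S\subseteq\{2,\dots,M\}$. There is an instance with this arrival law, with independent pickups and drop-offs, and with $\lambda(1+2D)<1$, in which IA-RA with $m\le M$ taxis is stable if and only if $m\in S$. For every other $m\le M$, $E[N_t]$ grows linearly in $t$.
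\end{theorem}

\begin{proof}
Use the instance above with $\ell$ large. We have $D=2+O(\gamma\ell)$, so $\lambda(1+2D)<1$.

Consider a block of $B$ steps from an arbitrary state. Let $\Delta Y$ and $\Delta Q$ be the changes of $Y$ and $Q$ over it. Always $E[\Delta Y]\le\lambda\varepsilon B$. Suppose $Y_0\ge m(B+T)$. Apart from $O(1)$ pickups at the two ends of the block, the pickups at $v$ correspond to escapes and to departures after which the taxi misses every exit. By Lemma~\ref{lem:reg}(a) and \eqref{eq:hoeff} with $w=\zeta\ell$, the expected number of the latter is $Be^{-\Omega(\ell)}=o(\varepsilon B)$. Hence
\begin{equation}\label{eq:Y}
E[\Delta Y]=(\lambda+o(1))\varepsilon B-E[\text{number of escapes}].
\end{equation}
In particular, $E[\Delta Y]\ge-m\gamma B$. From any state, Lemma~\ref{lem:center} gives
\begin{equation}\label{eq:Q}
E[\Delta Q]\le
\begin{cases}
O(\ell)=o(\varepsilon B), & Q_0\le B/\ell^3,\\
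-B/(2\ell^3), & Q_0>B/\ell^3.
\end{cases}
\end{equation}

Let $m\in S$. If $Y_0+Q_0$ is large, then either $Q_0>B/\ell^3$ or Lemma~\ref{lem:escape} applies. In the first case \eqref{eq:Q} gives $E[\Delta Y+\Delta Q]\le-1$. In the second case the same follows from \eqref{eq:Y} and \eqref{eq:Q}, because $\gamma/\ell=\varepsilon\ell$. Lemma~\ref{lem:drift}(a), applied to $Y+Q$ at multiples of $B$, gives stability.

Let $m\notin S$. If $Y_0-Q_0\ge m(B+T)$, then \eqref{eq:Y} holds. We claim that $E[\Delta Y-\Delta Q]\ge1$. For $Q_0\le B/\ell^3$ this follows from Lemma~\ref{lem:escape}, because $\gamma/\ell^3=\varepsilon/\ell$. For larger $Q_0$ it follows from \eqref{eq:Q}, because $m\gamma=o(\ell^{-3})$. Moreover, $Y-Q$ exceeds any level with positive probability. Indeed, in a long run of steps that each bring requests at $v$ only, each taxi picks up at $v$ at most once every $3\ell$ steps. Lemma~\ref{lem:drift}(b) gives linear growth.
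\end{proof}

\subsection{Tightness of the sufficient condition}
We now show that the term $E[R(\delta)]$ in Theorem~\ref{thm:suff}(a) cannot be multiplied by any constant below one, even when $D$ is bounded. The idea is to make almost every request cost one empty lap whose length is close to the diameter. The fleet now grows with the map, so we use rare surges of demand to form the bunch.

\begin{theorem}\label{thm:tight}
There is a sequence of instances, each with one drop-off location, along which
\[
\lambda\to0,\quad \mathrm{Var}(\eta)/\lambda\to1,\quad D\to2,\quad \lambda\Delta\to\infty,
\]
with the following property. For each $\alpha\in(0,1)$ and all but finitely many of the instances, IA-RA is unstable for every $m\le(1-\alpha)\lambda\Delta$ and stable for every $m\ge(1+\alpha)\lambda\Delta$.
\end{theorem}

\begin{proof}
Let $n$ be large and $w=\lceil\log n\rceil$. The map has the two-way street between $o$ and $c$, and a road of length $n^2$ from $o$ to a fork $u$. From $u$, a road of length $w$ leads to $c$ and a road of length $w+1$ leads to $v$. There is also an edge $v\to o$.

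Each step is a \emph{surge} with probability $n^{-10}$, and then $\eta=n^4$. Otherwise $\eta$ is Bernoulli with mean $1/n$. The pickup is $v$ with probability $n^{-3}$ and $c$ otherwise, and the drop-off is $o$. Then $\lambda\sim\mathrm{Var}(\eta)\sim1/n$, $D=2+O(1/n)$, and $\Delta\sim n^2$. The stability claim follows from Theorem~\ref{thm:suff}(a). Since $\lambda\Delta\sim n$ and $\alpha$ is arbitrary, it remains to prove instability for $m\le(1-\alpha)n$.

\emph{Step 1: claims.} Assume saturation. The gain is maximal on the road from $u$ to $c$, including $c$ and excluding $u$. The next largest gain is at $o$, and it equals $1$ on the rest of the road from $o$ to $u$. Say that a taxi \emph{claims} a request when it moves from $o$ or $u$ towards $c$. The number of \emph{unclaimed} requests is $Q_t$ minus the number of available taxis of maximal gain. By Lemma~\ref{lem:gain}, once this number is nonnegative it stays so, and every claim leads to a pickup. Also, a step with a departure leaves no request unclaimed.

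A taxi that claims at $o$ is available at $o$ three steps later. A taxi that departs and then claims at $u$ is available at $o$ after $\Lambda=n^2+w+2$ steps.

\emph{Step 2: rounds after a surge.} Suppose a surge occurs, in any state, and no further surge follows. We show that w.o.p.\ no taxi turns from $u$ towards $v$ during the next $n^{11}$ steps. W.o.p.\ the surge brings at least $n^4/2$ requests to $c$. Then $Q\ge m$ for $n^3/3$ steps, and all taxis gather at $o$ and $c$ before any departs.

Number the subsequent departures of each taxi $0,1,2,\dots$, and let \emph{round $i$} consist of the departures numbered $i$. The \emph{offset} of such a departure is its time minus $i\Lambda$. Let $F_i$ and $L_i$ be the smallest and largest offsets in round $i$. Let $X_i$ count the arrivals at $c$ in the $w$ steps after the first departure of round $i$, and let $A_i$ count those in the next $n^2-w$ steps. These windows are disjoint and begin at stopping times, so the counts are independent binomial variables.

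Put $K=\lceil2/\alpha\rceil$. W.o.p., over the first $n^{11}$ rounds,
\begin{itemize}
\item every $A_i$ is at least $(1-\alpha/2)n$, and
\item any $Kw$ consecutive $X_i$ sum to at most $w/10$.
\end{itemize}
The first statement is a Chernoff bound. Each sum in the second exceeds $w/10$ with probability at most $(Kw^2/n)^{w/10}$. Assume both.

\emph{Step 3: the bunch stays narrow.} We prove $L_i-F_i\le w/2$ by induction. In round $0$, each taxi that has not left at offset $F_0$ is available at $o$ by offset $F_0+3$. Each later claim needs a new arrival. Hence $L_0\le F_0+3+3X_0$.

Suppose the bound holds up to round $i$. Then all taxis pass $u$ before any reaches $c$. They see $Q\ge A_i\ge m$ there, so all turn towards $c$. They become available at $o$ in their previous order and spacing, and each claim made at $o$ adds $3$ to an offset. In particular $F_{i+1}\ge F_i$.

When the first of them is available at $o$, at least $\alpha n/2$ requests are unclaimed. If $F_{i+1}=F_i$, all these requests were claimed by taxis of offset $F_i$, so the number of taxis with that offset fell by at least $\alpha n/2$. As $m<n$, this cannot happen $K$ times in a row. Therefore
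\begin{equation}\label{eq:front}
F_{i+1}-F_j\ge\lfloor(i+1-j)/K\rfloor,\qquad j\le i+1.
\end{equation}
After the first departure of round $i+1$, each claim again needs a new arrival. So
\begin{equation}\label{eq:back}
L_{i+1}\le\max\{L_i,F_{i+1}+3\}+3X_{i+1}.
\end{equation}
The right side is at most $F_{i+1}+w$, so $X_{i+1}$ does count all relevant arrivals. Iterating \eqref{eq:back} gives, for some $j\le i+1$,
\[
L_{i+1}\le F_j+3+3(X_j+\dots+X_{i+1}).
\]
Let $p=\lfloor(i+1-j)/(Kw)\rfloor$. By \eqref{eq:front} and the bound on the sums,
\[
L_{i+1}-F_{i+1}\le3+\tfrac{3}{10}(p+1)w-pw\le w/2 .
\]
This completes the induction and proves the assertion of Step 2.

\emph{Step 4: drift.} Consider a block of $n^{20}$ steps that starts with $Y_0\ge m(n^{20}+1)$. W.o.p., each time $t\ge n^{11}$ of the block has a surge within the preceding $n^{11}$ steps. Condition on the surge times and apply Step 2 to the latest one. W.o.p.\ no taxi turns towards $v$ at time $t$. So the expected number of pickups at $v$ in the block is $O(n^{12})$, while the expected number of arrivals there is $(1+o(1))n^{16}$. A run of surges with all pickups at $v$ has positive probability and raises $Y$ above any level. Lemma~\ref{lem:drift}(b) gives instability.
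\end{proof}

In Theorem~\ref{thm:pattern}, and for large $n$ in Theorem~\ref{thm:tight}, we have $\lambda(1+2D)<1$. By Theorem~\ref{thm:suff}(b), every committing policy is stable on these instances for every $m\ge1$.

\section{Conclusion}
On directed maps, the fleet sizes that make IA-RA stable include all large ones, but they can form any pattern on $\{2,\dots,M\}$. Verifying stability at one fleet size therefore does not certify a larger one. In the worst case IA-RA needs about $\lambda\Delta$ taxis, while mean distances suffice to size the fleet for committing policies.

Our constructions rely on one-way streets and on a remote location with very little demand. In Theorem~\ref{thm:pattern} the map is very large and the unstable queues grow very slowly. We leave open whether the same phenomena occur when all streets are two-way, and whether Theorem~\ref{thm:tight} holds without surges. Our results concern IA-RA itself and do not decide the stability of rollout policies built on it.

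\section{Appendix}
We prove the drift criterion used above. The argument is the exponential-moment method of Hajek \cite{hajek}.

\begin{lemma}\label{lem:drift}
Let $(Z_k)$ be adapted to $(\mathcal F_k)$, with $Z_0$ given and $|Z_{k+1}-Z_k|\le b$. Let $0<\kappa\le b$ and $\theta=\kappa/(2b^2)$.

(a) If $E[Z_{k+1}-Z_k\mid\mathcal F_k]\le-\kappa$ whenever $Z_k\ge z$, then
\[
E[e^{\theta Z_k}]\le e^{\theta(Z_0-\kappa k/2)}+\frac{2e^{\theta(z+b)}}{\theta\kappa}.
\]

(b) Suppose $E[Z_{k+1}-Z_k\mid\mathcal F_k]\ge\kappa$ whenever $Z_k\ge z$, and $P(Z_{k_0}>z)>0$ for some $k_0$. Then $\liminf_kE[Z_k^+]/k>0$.
\end{lemma}

\begin{proof}
(a) For $|x|\le1$ we have $e^x\le1+x+x^2$. So when $Z_k\ge z$,
\[
E[e^{\theta(Z_{k+1}-Z_k)}\mid\mathcal F_k]\le1-\theta\kappa/2 .
\]
Hence $E[e^{\theta Z_{k+1}}]\le(1-\theta\kappa/2)E[e^{\theta Z_k}]+e^{\theta(z+b)}$. Iterating gives the claim.

(b) By the same estimate, $\exp(-\theta Z_k+\theta\kappa(k-k_0)/2)$, for $k\ge k_0$, is a nonnegative supermartingale when stopped at the first time that $Z_k<z$. On $\{Z_{k_0}>z\}$, the conditional probability of ever stopping is at most $e^{-\theta(Z_{k_0}-z)}<1$. A nonnegative supermartingale is almost surely bounded, so $\liminf_kZ_k/k\ge\kappa/2$ almost surely on the event of never stopping. Fatou's lemma completes the proof.
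\end{proof}

\end{document}
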